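# Distribution-Preserving Integrated Sensing and Communication with an Unknown State Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distribution-preserving integrated sensing and communication, the sender reconstructs the channel states so that the reconstruction has the law of the states. The coding theorems of Chen et al. assume that this law is known exactly. We remove that assumption for finite memoryless channels whose i.i.d. states come from a smooth, positive parametric family with nonsingular Fisher information. For codes that must work in an arbitrarily small neighborhood of a nominal parameter, we determine the exact tradeoff between rate, distortion and total variation. It involves only single-letter quantities when the common randomness rate is at least the state entropy, and one regularized quantity otherwise. The total variation is governed by Gaussian densities whose covariances are Cramér–Rao matrices, and it can vanish only if sensing loses no Fisher information. Given feedback, an identifiable parameter and enough common randomness, the same region governs fixed-rate codes on every compact parameter set. We also find the exact region with secure reconstruction when the key rate is at least the logarithm of the state alphabet size.

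## I. INTRODUCTION

A transmitter in an integrated sensing and communication (ISAC) system uses one signal both to carry a message and to probe its surroundings. Chen, Oechtering, Boche, Skoglund and Luo [1] proposed that the reconstructed state sequence should be close in total variation to the true one. Their aim was to learn the environment: any procedure run on the reconstruction then behaves almost as it would on the true states. Their codes, however, are built from the exact state distribution. When that distribution is known, it can be preserved by a random number generator that ignores the echo. The criterion measures learning only when the distribution is unknown.

For a known state law, the capacity-distortion function of monostatic ISAC is given in [2]. Inner bounds with perfect preservation, tight in special cases, are given in [1]; see [6], [7] for the source coding counterpart. A separate line of work trades rate against the Cramér–Rao bound or the mean squared error of a parameter [3]–[5]. In statistics, the error of simulating one experiment from another is Le Cam's deficiency [8]–[10], recently studied as sample amplification [11]. For a fixed memoryless input, with no message and no distortion constraint, the Gaussian distance in Theorem 3 below is what that classical theory gives.

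This paper solves the model of [1], including its noncausal noisy state information, when the state law lies in a smooth parametric family and is known only approximately. Theorem 1 gives the exact region when the common randomness rate is at least $H(S)$, and Theorem 2 gives it in regularized form for every rate. The answer joins the two lines of ISAC research, since it contains both the distortion and the whole Cramér–Rao matrix of the waveform. It also shows that the perfect preservation achieved in [1] is lost under arbitrarily small uncertainty, unless sensing retains all the Fisher information (Theorem 3). With enough common randomness, Theorem 4 dispenses with the nominal parameter, assuming feedback and identifiability, and Theorem 5 treats secure reconstruction.

## II. MODEL AND RESULTS

All alphabets are finite, rates are in bits, and $\|P-Q\|=\frac12\sum|P-Q|$. The type of a sequence is its empirical distribution.

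The states $S^n$ are i.i.d. with law $\psi_\theta$, where $\theta$ lies in an open set $\Theta\subset\mathbb R^k$. The sender noncausally observes $S_e^n$ through a known memoryless channel $P_{S_e|S}$. A known memoryless channel $P_{YZ|XS}$ delivers $Y^n$ to the receiver and the echo $Z^n$ to the sender. We write $A=(X,S_e,Z)$ for the sender's view of one channel use. The distortion is $d(s^n,\hat s^n)=\frac1n\sum_i d(s_i,\hat s_i)$, with $0\le d\le d_{\max}$. The following is assumed throughout.

**Assumption 1.** Each $\psi_\theta(s)$ is positive and three times continuously differentiable in $\theta$, and the Fisher information matrix of $\psi_\theta$ is nonsingular.

The family of all positive distributions on $\mathcal S$ is an example, with $k=|\mathcal S|-1$.

**Definition 1.** An $(n,R,R_c)$ code consists of

- a uniform message $M$ of $\max\{\lceil nR\rceil,0\}$ bits;
- independent uniform common randomness (CR) $\Gamma$ of $\lfloor nR_c\rfloor$ bits;
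- a stochastic encoder $(M,\Gamma,S_e^n)\mapsto X^n$;
- a decoder $(Y^n,\Gamma)\mapsto\hat M$;
- a stochastic estimator $(\Gamma,A^n)\mapsto\hat S^n$.

In a *feedback code*, $X_i$ may also depend on $Z^{i-1}$.

**Definition 2.** A nonnegative tuple $(R,R_c,D,\Delta)$ is *robustly achievable at* $\theta_0$ if for every $\epsilon>0$ there is $r>0$ with the following property. For all large $n$, one $(n,R-\epsilon,R_c+\epsilon)$ code satisfies
$$
\Pr\nolimits_\theta\{\hat M\ne M\}\le\epsilon,\qquad \mathbb E_\theta\, d(S^n,\hat S^n)\le D+\epsilon,\qquad \|P_{\theta,\hat S^n}-\psi_\theta^n\|\le\Delta+\epsilon \tag{1}
$$
simultaneously for all $|\theta-\theta_0|\le r$.

The designer may therefore know $\theta$ to any fixed precision. Because of the slack $\epsilon$, the case $R_c=0$ allows CR of vanishing rate.

Quantities without a subscript $\theta$ are evaluated at $\theta_0$. In particular, $\psi=\psi_{\theta_0}$, and $J_S$ is its Fisher information matrix. For $a=(x,s_e,z)$ let
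$$
V_\theta(a)=\sum_s\psi_\theta(s)P_{S_e|S}(s_e|s)P_{Z|XS}(z|x,s).
$$
The support of $V_\theta$ does not depend on $\theta$, and we discard symbols outside it. A *design* is a law $\tau(a)=P_{X|S_e}(x|s_e)V(a)$. With $c(a,\hat s)=\mathbb E[d(S,\hat s)\mid A=a]$, define
$$
\begin{aligned}
C(\tau)&=\max_{P_{U|XS_e}}\big[I(U;Y)-I(U;S_e)\big], & J(\tau)&=-\sum_a\tau(a)\nabla^2\ln V(a),\\
D_0(\tau)&=\sum_a\tau(a)\min_{\hat s}c(a,\hat s), & D_1(\tau)&=\min_{A\sim\tau,\ \hat S\sim\psi}\mathbb E\,c(A,\hat S).
\end{aligned}
$$
Here $C$ is the Gel'fand–Pinsker rate [12]. It equals $H(Y)-H(S_e)$ plus the concave envelope of $H(S_e)-H(Y)$ as a function of $P_{XS_e}$. It is therefore concave and continuous in $\tau$, and $|\mathcal U|\le|\mathcal X||\mathcal S_e|$ suffices. The set $\mathcal T_R$ of designs with $C(\tau)\ge R$ is compact and convex.

The matrix $J(\tau)$ is the Fisher information in $A$. Since $\nabla\ln V(A)=\mathbb E[\nabla\ln\psi(S)\mid A]$,
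$$
J_S-J(\tau)=\mathbb E\big[\operatorname{Cov}(\nabla\ln\psi(S)\mid A)\big]\succeq0. \tag{2}
$$
For $J\succeq0$ put
$$
\varphi_J(x)=(2\pi)^{-k/2}\sqrt{\det J}\;e^{-x^TJx/2},\qquad G_J(K)=\int_K\varphi_J(x)\,dx .
$$
Thus $\varphi_J$ is the density of $\mathcal N(0,J^{-1})$ if $J$ is nonsingular, and is zero otherwise.

**Theorem 1 (Capacity region).** *Let $R_c\ge H(S)$. Then $(R,R_c,D,\Delta)$ is robustly achievable at $\theta_0$ if and only if there is a random pair $(B,\tau)$ with values in $\{0,1\}\times\mathcal T_R$ such that*
$$
D\ge\mathbb E\big[D_B(\tau)\big], \tag{3}
$$
$$
\Delta\ge\int_{\mathbb R^k}\Big(\varphi_{J_S}(x)-\mathbb E\big[B\,\varphi_{J(\tau)}(x)\big]\Big)^+dx. \tag{4}
$$
*These conditions are necessary for every $R_c\ge0$. They remain necessary for feedback codes, and when (1) is required only for $|\theta-\theta_0|\le(\ln n)/\sqrt n$.*

The pair $(B,\tau)$ is drawn once for the whole block. When $B=1$ the estimator tries to preserve the distribution, and when $B=0$ it only minimizes distortion. Finitely supported laws of $(B,\tau)$ approximate the region, although we give no bound on the number of atoms.

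*Sketch of the proof:* We first run the code of [1] for $\theta_0$. Its reconstruction has the right distortion but, under $\theta$, the wrong law. The estimator then computes an efficient estimate of $\theta$ and draws a *template*, a synthetic state sequence from which one would obtain almost the same estimate. Finally it rearranges the template to match the first reconstruction. The output has the law of the template and the distortion of the first reconstruction.

For the converse we put a Gaussian prior on $\sqrt n(\theta-\theta_0)$. For every code, the sender's posterior is nearly Gaussian, with precision determined by the type of $A^n$. A change of measure shows that this type approaches $\mathcal T_R$. By (2), the integrand of (4) is positive on a symmetric convex set, and this set yields a test that no estimator can pass often enough. Appendices A and B give the details.

**Remark 1.** If $\theta$ is known exactly, (4) becomes $\Delta\ge\Pr\{B=0\}$. To see this, omit the template in Appendix A, and in Appendix B put $h=0$ and use (11) alone. For $R_c\ge H(S)$ and $\Delta\le1$, the least distortion is then
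$$
(1-\Delta)\min_{\mathcal T_R}D_1+\Delta\min_{\mathcal T_R}D_0 .
$$
In particular, $\Delta=0$ is then feasible at every rate up to capacity.

### A. Limited Common Randomness

Call a joint law *admissible of length* $\ell$ if $U$ is finite and the law has the form
$$
P_{SS_e}^{\ell}\;P_{UX^\ell|S_e^\ell}\;P_{YZ|XS}^{\ell}\;P_{\tilde S^\ell|UA^\ell}.
$$
Its design is the average of the laws of $A_1,\dots,A_\ell$. Its distortion is $\mathbb E\,d(S^\ell,\tilde S^\ell)=\frac1\ell\sum_i\mathbb E\,c(A_i,\tilde S_i)$.

For $\gamma>0$, take the closure of the set of (design, distortion) pairs of admissible laws, of any length, satisfying
$$
\tilde S^\ell\sim\psi^\ell,\qquad \ell(R-\gamma)\le I(U;Y^\ell)-I(U;S_e^\ell),\qquad \ell(R_c+\gamma)\ge I(U;\tilde S^\ell)-I(U;Y^\ell). \tag{5}
$$
Let $\mathcal F(R,R_c)$ be the intersection of these compact sets over $\gamma>0$, and put
$$
D_1(\tau\mid R,R_c)=\min\{\delta:(\tau,\delta)\in\mathcal F(R,R_c)\}.
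$$
For $\tau\in\mathcal T_R$ the minimum is over a nonempty set, because $\tilde S$ may be independent of everything else. This function regularizes the inner bound of [1, Theorem 1], with an estimator that may use $U$. It depends on the family only through $\psi$.

**Theorem 2 (Capacity region, any CR rate).** *For every $R_c\ge0$, the tuples robustly achievable without feedback are exactly those satisfying (3) and (4) for some random $(B,\tau)\in\{0,1\}\times\mathcal T_R$, with $D_1(\tau)$ replaced by $D_1(\tau\mid R,R_c)$.*

A shortage of CR thus enters only through $D_1$, and ignorance of the state law enters only through (4). We do not claim a finite-letter formula for $D_1(\tau\mid R,R_c)$. The proof is in Appendices A and B.

### B. Boundary Point: The Least Total Variation

Let $\Delta^*(R)$ be the least robustly achievable $\Delta$ when $D=d_{\max}$.

**Theorem 3.** *If $\mathcal T_R\neq\emptyset$, then for every $R_c\ge0$, with or without feedback,*
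$$
\Delta^*(R)=\min_{\tau\in\mathcal T_R}\big\|\mathcal N(0,J_S^{-1})-\mathcal N(0,J(\tau)^{-1})\big\|,
$$
*where the distance is $1$ for singular $J(\tau)$. Hence $\Delta^*(R)=0$ if and only if some design in $\mathcal T_R$ makes the score $\nabla\ln\psi(S)$ a function of $(X,S_e,Z)$. For the family of all positive distributions, this means that $S$ itself is a function of $(X,S_e,Z)$.*

Since (4) is convex in the law of $(B,\tau)$, a random design might be expected to beat every fixed one. Appendix C rules this out by a log-concavity argument.

**Remark 2.** Let $\lambda_1,\dots,\lambda_k\in[0,1]$ be the eigenvalues of $J_S^{-1}J(\tau)$ at the optimal design. The inequality $\min\{u,v\}\le\sqrt{uv}$ gives
$$
1-\Delta^*(R)\le\prod_{j}\Big(\frac{2\sqrt{\lambda_j}}{1+\lambda_j}\Big)^{1/2}.
$$
If a fixed fraction of the $\lambda_j$ stays bounded away from $1$, then $\Delta^*(R)$ approaches $1$ exponentially fast in the number of unknown parameters.

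### C. Encoder with Feedback

If the encoder sees the echo, as in [2], no nominal parameter is needed.

**Theorem 4.** *Suppose that $\theta\mapsto V_\theta$ is injective, that $R_c\ge\log|\mathcal S|$, and that $D(\cdot)$ and $\Delta(\cdot)$ are nonnegative and continuous on $\Theta$. For fixed $R\ge0$ the following are equivalent.*

1. *For every $\epsilon>0$, every compact $\Theta_0\subset\Theta$ and all large $n$, one $(n,R-\epsilon,R_c+\epsilon)$ feedback code satisfies (1), with $D(\theta)$ and $\Delta(\theta)$, for all $\theta\in\Theta_0$.*
2. *At every $\theta_0\in\Theta$, the triple $(R,D(\theta_0),\Delta(\theta_0))$ satisfies the condition of Theorem 1.*

The proof is in Appendix D.

## III. BINARY EXAMPLE

Consider the channel $Y=Z=SX$ used in [1], [2], with binary input, Hamming distortion and no $S_e$. The state is Bernoulli$(\theta)$, and $\theta_0=q\le\frac12$. A design is specified by $p=\Pr\{X=1\}$. With $H_b$ the binary entropy,
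$$
C=H_b(pq)-pH_b(q),\qquad J=pJ_S,\qquad D_0=(1-p)q,\qquad D_1=2(1-p)q(1-q).
$$
To obtain $D_1$, note that the Bayes estimate has too few ones, by $(1-p)q$. An added one costs $1-2q$ where $X=0$ and costs $1$ where $X=1$. The best estimator therefore outputs $S$ when $X=1$ and an independent Bernoulli$(q)$ symbol when $X=0$. Its output is independent of $X$, so (5) holds with $U=X$ and $R_c=0$. The region is thus the same for all $R_c$.

Fix a positive rate $R$ up to capacity, and let $p<1$ be the largest value with $C\ge R$. Increasing $p$ lowers $D_0$ and $D_1$ and raises $G_{pJ_S}(K)$ for every symmetric interval $K$, so this design is optimal. With $w=\Pr\{B=1\}\in(0,1]$, the boundary of the region is
$$
D=(1-p)q\,[1+w(1-2q)],\qquad \Delta=\operatorname{erf}(t)-w\operatorname{erf}(t\sqrt p),\qquad t^2=\frac{-\ln(w^2p)}{2(1-p)} .
$$
For $q=\frac14$ and $w=1$, the rounded values are as follows.

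| $p$ | $R$ | $D$ | $\Delta^*(R)$ |
|---|---|---|---|
| 0.382 | 0.145 (capacity) | 0.232 | 0.229 |
| 0.6 | 0.123 | 0.150 | 0.123 |
| 0.8 | 0.073 | 0.075 | 0.054 |

With $q$ known exactly, the same rates and distortions are achievable with $\Delta=0$. With any uncertainty about $q$, every positive rate forces $\Delta>0$.

## IV. SECURE ISAC

We now add the henchman of [1], a notion due to Schieler and Cuff [19].

**Definition 3.** An attack of rate $R_E$ consists of a henchman, who maps $(\hat S^n,Y^n,\Gamma)$ to a message $M_E$ with at most $2^{nR_E}$ values, and an eavesdropper, who outputs $\hat S_E^n=g_E(M_E,Y^n)$. Both know the code and $\theta$. The tuple $(R,R_c,D,\Delta,D_E)$ is robustly achievable if Definition 2 holds with the further requirement $\mathbb E_\theta\,d(\hat S^n,\hat S_E^n)\ge D_E-\epsilon$ for every attack.

Let
$$
D(R_E,P)=\min\{\mathbb E\,d(\hat S,\hat S_E):I(\hat S;\hat S_E|Y)\le R_E\},
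$$
where $(\hat S,Y)$ is distributed as under $P$. This function is jointly continuous for $R_E>0$. Let $\mathcal B_R$ be the compact set of pairs $(b,P)$ such that $b\in\{0,1\}$,
$$
P=\tau\,P_{Y|A}\,P_{\hat S|A},\qquad \tau\in\mathcal T_R,\qquad P_{\hat S}=\psi\ \text{ if } b=1 .
$$
The kernel $P_{Y|A}$ is fixed by the channel and $\theta_0$, while $P_{\hat S|A}$ is free.

**Theorem 5 (Secure capacity region).** *Let $R_c\ge\log|\mathcal S|$ and $R_E>0$. Then $(R,R_c,D,\Delta,D_E)$ is robustly achievable if and only if some random $(B,P)\in\mathcal B_R$ satisfies (4) and*
$$
D\ge\mathbb E\big[\mathbb E_P\,c(A,\hat S)\big],\qquad D_E\le\mathbb E\big[D(R_E,P)\big].
$$

The proof is in Appendix E. Smaller key rates are not covered.

## APPENDIX A: CODING SCHEME FOR THEOREMS 1 AND 2

Our codes do not depend on $r$. If no radius worked, then (1) would fail infinitely often along some sequence $\theta=\theta_n\to\theta_0$. It therefore suffices to analyze an arbitrary such sequence, and all limits in this appendix refer to it.

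Fix an admissible law $P$ of length $\ell$ with design $\tau$. Let $P^\theta$ be obtained from the same kernels with $\psi_\theta$ in place of $\psi$. Put $n=\ell N$ and regard each sequence as $N$ blocks. Let $T_n$ be the joint type of $(S^n,A^n,\tilde S^n)$, and $\tau_n$ the type of $A^n$.

### A. The base code

**Lemma 1.** *Let $O$ be $\tilde S^\ell$, or $(Y^\ell,\tilde S^\ell)$, or a constant. Suppose that*
$$
\ell R\le I(U;Y^\ell)-I(U;S_e^\ell),\qquad \ell R_c\ge I(U;O)-I(U;Y^\ell).
$$
*For every $\epsilon>0$ there are $(n,R-\epsilon,R_c+\epsilon)$ codes with reconstruction $\tilde S^n$ and vanishing error probability, under which the law of $(T_n,O^N)$ is within $o(1)$ of its law under $(P^\theta)^N$.*

*Proof.* We use the likelihood encoder, as in [1], [13]. Put $R_p=I(U;Y^\ell)-\ell R+\ell\epsilon/2$, so that $R_p>I(U;S_e^\ell)$. Draw a codebook $\mathcal C$ of independent $P_U^N$ codewords indexed by $(M,L,\Gamma)$, where $L$ takes $\lceil2^{NR_p}\rceil$ values. Its rate per block is at least $I(U;O)+\ell\epsilon/2-o(1)$.

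In the idealized law $Q$, the indices are uniform, and the other variables are generated blockwise from the codeword by $P(\cdot\mid u)$. The actual encoder draws $(L,X^n)$ from $Q(\cdot\mid M,\Gamma,S_e^n)$, arbitrarily if this is undefined. The estimator applies $P_{\tilde S^\ell|UA^\ell}$ blockwise. To obtain a codeword, it resamples $(M,L)$ from their conditional law given $(\Gamma,X^n,S_e^n)$. That law does not involve $\theta$, and resampling leaves the joint law of $(S^n,A^n,Y^n,\tilde S^n)$ unchanged.

We extend the soft-covering argument of [14] to include $T_n$. Let $\mathcal G$ be the set of $(u^N,o^N)$ with
$$
P^N(o^N|u^N)\le2^{N(I(U;O)+\ell\epsilon/4)}P^N(o^N).
$$
Its complement has exponentially small $P^N$-probability. Since $P^N(t,o^N|u^N)\le P^N(o^N|u^N)$, the contribution of $\mathcal G$ to $Q(t,o^N)$ has variance at most
$$
|\mathcal C|^{-1}2^{N(I(U;O)+\ell\epsilon/4)}P^N(o^N)\,P^N(t,o^N).
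$$
Summing standard deviations and applying Cauchy–Schwarz gives
$$
\mathbb E_{\mathcal C}\|Q_{T_nO^N}-P^N_{T_nO^N}\|\le P^N(\mathcal G^c)+\Big(\nu_n|\mathcal C|^{-1}2^{N(I(U;O)+\ell\epsilon/4)}\Big)^{1/2},
$$
where the number of types $\nu_n$ is polynomial in $n$. The right side is exponentially small.

The same bound, applied to $S_e^\ell$ and each subcodebook, shows that $\mathbb E_{\mathcal C}\|Q_{M\Gamma S_e^n}-P_{M\Gamma}P_{S_e}^n\|$ is exponentially small. This is also the distance between $Q$ and the actual law at $\theta_0$, because their remaining kernels agree.

If $R\le\epsilon$ there is nothing to decode. Otherwise $(M,L)$ has rate $I(U;Y^\ell)-\ell\epsilon/2+o(1)$, so random coding gives an exponentially small mean error under $Q$. Fix a codebook for which all three quantities are exponentially small.

Passing from $\theta_0$ to $\theta$ multiplies both the actual law and the i.i.d. law by $\psi_\theta^n(S^n)/\psi^n(S^n)$. This factor is a function of $T_n$ and is at most $2^{o(n)}$. The error probability and the total variation therefore still vanish. ∎

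The processing below uses only $(\tau_n,\tilde S^n)$. When $O$ includes $\tilde S^\ell$, Lemma 1 lets us analyze it under $(P^\theta)^N$ at a cost of $o(1)$. We assume in the next two subsections that $\tilde S^\ell\sim\psi^\ell$ under $P$ and that $J(\tau)$ is nonsingular.

### B. The template

This step follows the discretization idea of Le Cam [9] and the resampling idea of [11].

By the implicit function theorem, for $t$ near $\tau$ the equation $\sum_at(a)\nabla\ln V_\vartheta(a)=0$ has a unique solution $\vartheta=\hat\theta(t)$ near $\theta_0$, and $\hat\theta$ is twice continuously differentiable. The design $\tau^\theta$ of $P^\theta$ satisfies $\hat\theta(\tau^\theta)=\theta$. Expanding at $\tau^\theta$ gives
$$
\sqrt n\,(\hat\theta(\tau_n)-\theta)=J(\tau)^{-1}n^{-1/2}\sum_i\nabla\ln V_\theta(A_i)+o_P(1).
$$
The sum consists of $N$ independent bounded block scores. Each has mean zero and, by the information equality, covariance $\ell J(\tau)+o(1)$. The left side thus converges in law to $\mathcal N(0,J(\tau)^{-1})$.

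In the same way, the equation $\sum_sp(s)\nabla\ln\psi_\vartheta(s)=0$ defines $\tilde\theta(p)$ for $p$ near $\psi$. If $p$ is the type of a sample from $\psi_\theta^n$, then $\sqrt n(\tilde\theta(p)-\theta)$ converges in law to $\mathcal N(0,J_S^{-1})$.

Fix $\eta>0$ and partition $\mathbb R^k$ into cubes of side $\eta/\sqrt n$. For a cube $K$ with center $\theta_K\in\Theta$, let $\mathcal S_K$ be the set of sequences whose type $p$ satisfies
$$
\|p-\psi_{\theta_K}\|\le n^{-1/4},\qquad\tilde\theta(p)\in K .
$$
These sets are disjoint and permutation invariant. If $\hat\theta(\tau_n)$ is defined and lies in a cube $K$ with $\mathcal S_K\ne\emptyset$, draw the template $S^{*n}$ from $\psi_{\theta_K}^n(\cdot\mid\mathcal S_K)$. Otherwise draw it from $\psi^n$.

Fix $\rho>0$ and consider the boundedly many cubes that meet the ball of radius $\rho/\sqrt n$ around $\theta$. With $K'=\sqrt n(K-\theta)$, the two central limit theorems give
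$$
\Pr\{\hat\theta(\tau_n)\in K\}=G_{J(\tau)}(K')+o(1),\qquad\psi_\theta^n(\mathcal S_K)=G_{J_S}(K')+o(1). \tag{6}
$$
Both Gaussian masses are bounded away from zero.

Let $s^n\in\mathcal S_K$ and write $\tilde\theta$ for its estimate. The function $\vartheta\mapsto\ln\psi_\vartheta^n(s^n)$ has zero gradient at $\tilde\theta$. Its Hessian is $-n(J_S+o(1))$, uniformly in such $s^n$ and within $O(n^{-1/2})$ of $\theta$. Hence
$$
\ln\frac{\psi_{\theta_K}^n(s^n)}{\psi_\theta^n(s^n)}=\frac n2\Big[(\theta-\tilde\theta)^TJ_S(\theta-\tilde\theta)-(\theta_K-\tilde\theta)^TJ_S(\theta_K-\tilde\theta)\Big]+o(1).
$$
The main term is affine in $\tilde\theta$, with gradient $nJ_S(\theta_K-\theta)$. It varies over $K$ by at most
$$
\omega=\|J_S\|_{\rm op}\sqrt k\,\eta\,(\rho+\sqrt k\,\eta).
$$
Together with (6), this yields
$$
\Pr\{S^{*n}=s^n\}\ge e^{-\omega-o(1)}\,G_{J(\tau)}(K')\,\psi_\theta^n(s^n\mid\mathcal S_K),\qquad s^n\in\mathcal S_K. \tag{7}
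$$

### C. The rearrangement

Consider the sequences obtained by permuting the $N$ blocks of $S^{*n}$. Among those that agree with $\tilde S^n$ in the largest number of blocks, choose $\hat S^n$ uniformly.

The template depends on the data only through $\tau_n$. Given the template, the blocks of $\tilde S^n$ are therefore exchangeable, so $\hat S^n$ is uniform over all block permutations of the template. The law of the template is itself permutation invariant. Consequently $\hat S^n$ *has the same law as* $S^{*n}$.

The template is exchangeable and its type tends to $\psi$ in probability. By Chebyshev's inequality for sampling without replacement, its block type tends to $\psi^\ell$. So does the block type of $\tilde S^n$. The fraction of unmatched blocks equals the total variation between these two block types. Hence
$$
\mathbb E\Big[\frac1n\#\{i:\hat S_i\ne\tilde S_i\}\Big]\to0. \tag{8}
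$$
Since $d(S^n,\tilde S^n)$ is a function of $T_n$, the distortion of $\hat S^n$ tends to that of $P$.

### D. Mixing the codes

By dominated convergence, the right side of (4) is continuous under weak convergence of the law of $(B,\tau)$. Up to an arbitrarily small loss in all four coordinates, we may therefore use finitely many branches $(b_j,P_j)$ with designs $\tau_j$ and dyadic probabilities $w_j$:

- If $b_j=0$, take $\ell=1$, a variable $U$ attaining $C(\tau_j)$, the Bayes estimate $\tilde S$, and constant $O$.
- If $b_j=1$, take a law satisfying (5) with small $\gamma$, and $O=\tilde S^\ell$. For Theorem 1, use $\ell=1$, the same choice of $U$, and the coupling attaining $D_1(\tau_j)$. This is allowed because $I(U;\tilde S)\le H(S)\le R_c$.

A fixed number of CR bits selects the branch. We apply the template when $b_j=1$ and $J(\tau_j)$ is nonsingular, and otherwise output $\tilde S^n$. The error probability vanishes and the distortions average as required. By (6) and (7),
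$$
\begin{aligned}
1-\|P_{\theta,\hat S^n}-\psi_\theta^n\|&=\sum_{s^n}\min\{\psi_\theta^n(s^n),P_{\theta,\hat S^n}(s^n)\}\\
&\ge e^{-\omega}\sum_K\min\Big\{G_{J_S}(K'),\sum_jw_jb_jG_{J(\tau_j)}(K')\Big\}-o(1)\\
&\ge e^{-\omega}\int_{|x|\le\rho}\min\Big\{\varphi_{J_S},\sum_jw_jb_j\varphi_{J(\tau_j)}\Big\}dx-o(1).
\end{aligned}
$$
Taking $\rho$ large and then $\eta$ small attains (4) to any accuracy.

*Padding.* If $n$ is not a multiple of all the block lengths, a bounded number of positions is left over. Fill them with independent draws from the type of the other reconstructed symbols. Applied to an i.i.d. sample from $\psi_\theta$, this produces a law within $O(n^{-1/2})$ of $\psi_\theta^n$. By data processing, padding adds $o(1)$ to the total variation. It also adds $o(1)$ to the distortion. ∎

## APPENDIX B: CONVERSE PARTS OF THEOREMS 1 AND 2

We use two published inequalities, with divergences in nats.

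- *Marton [16].* Any law $\nu$ and product law $\pi$ on sequences of length $n$ have a coupling whose expected fraction of disagreements is at most $\sqrt{\mathrm{KL}(\nu\|\pi)/n}$.
- *Anderson [17].* If $J\succ0$ and $K=-K$ is convex, then $G_J(K+x)\le G_J(K)$ for all $x$.

Write $\theta=\theta_0+h/\sqrt n$. Take $(n,R-\epsilon_n,R_c+\epsilon_n)$ codes, possibly with feedback, that satisfy (1) with $\epsilon_n\to0$ for all $|h|\le\ln n$. Let $\mathbb P_h$ be the law of the system. Then
$$
\frac{d\mathbb P_h}{d\mathbb P_0}=\frac{\psi_\theta^n(S^n)}{\psi^n(S^n)}\le e^{O(\sqrt n\ln n)}. \tag{9}
$$
Summing over $(M,S^n,Y^n)$ gives
$$
\mathbb P_h(\gamma,a^n,\hat s^n)=\kappa(\gamma,a^n,\hat s^n)\prod_iV_\theta(a_i), \tag{10}
$$
where $\kappa$ does not depend on $\theta$. Moreover, given $(\Gamma,A^n,\hat S^n)$, the pairs $(S_i,Y_i)$ are independent with the single-letter conditional laws given $A_i$.

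Define
$$
\mathcal E_n=\{s^n:\mathbb P_0(\hat S^n=s^n)\le e^{n^{3/4}}\psi^n(s^n)\},\qquad B_n=\mathbb 1\{\hat S^n\in\mathcal E_n\}.
$$
Then $\psi^n(\mathcal E_n^c)\le e^{-n^{3/4}}$. By (9),
$$
\psi_\theta^n(\mathcal E_n)\to1\quad\text{uniformly in }|h|\le\ln n. \tag{11}
$$

Fix $\sigma>0$. Draw $h$ from $\mathcal N(0,\sigma^2\mathrm{Id})$ conditioned on $|h|\le\ln n$, and call the resulting joint law $\mathbb P$. Let $P_n$ be the joint type of $(A^n,Y^n,\hat S^n)$, and $\tau_n$ the type of $A^n$. Along a subsequence, $(B_n,P_n)$ converges in law under $\mathbb P$ to some $\mu_\sigma$.

### A. Which types can occur

**Lemma 2.** *Every $(b,P)$ in the support of $\mu_\sigma$ lies in $\mathcal B_R$. If $b=1$ and the codes use no feedback, then also $(\tau,\mathbb E_Pc)\in\mathcal F(R,R_c)$, where $\tau=P_A$.*

*Proof.* We change measure, in the manner of [15]. Every neighborhood of $(b,P)$ has positive $\mu_\sigma$-measure, and decoding errors have vanishing probability. Shrinking the neighborhoods slowly gives events $\Omega_n$ with $\mathbb P(\Omega_n)\ge1/n$, on which $\hat M=M$, $B_n=b$ and $\|P_n-P\|=o(1)$. By (9), $\mathbb P_0(\Omega_n)\ge e^{-o(n)}$.

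Under $\mathbb P_0$, Hoeffding's inequality makes any fixed deviation of $P_n(a,y,\hat s)$ from $P_n(a,\hat s)P_{Y|A}(y|a)$ exponentially unlikely. Hence $P=\tau P_{Y|A}P_{\hat S|A}$.

For the rest of the proof we work under $\tilde{\mathbb P}=\mathbb P_0(\cdot\mid\Omega_n)$, which satisfies $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P_0)=o(n)$. Put $U_0=(M,\Gamma)$ and
$$
W(y,z|x,s_e)=\sum_sP_{S|S_e}(s|s_e)P_{YZ|XS}(y,z|x,s).
$$
By the chain rule, the divergence of $U_0$ from the uniform law is $o(n)$, and so are the averaged conditional divergences
$$
\mathrm{KL}\big(\tilde{\mathbb P}_{S_e^n|U_0}\big\|P_{S_e}^n\big)\quad\text{and}\quad\sum_i\mathrm{KL}\big(\tilde{\mathbb P}_{Y_iZ_i|U_0S_e^nX^iY^{i-1}Z^{i-1}}\big\|W\big). \tag{12}
$$
Since $M$ is now a function of $(Y^n,\Gamma)$,
$$
I(U_0;Y^n)\ge H(M|\Gamma)\ge nR-o(n),\qquad I(U_0;S_e^n)=o(n),\qquad H(U_0|Y^n)\le nR_c+o(n). \tag{13}
$$

*The design.* Let $Q$ be an independent uniform time index, and put $U=(Q,U_0,Y^{Q-1},S_{e,Q+1}^n)$. Telescoping $H(Y^i,S_{e,i+1}^n|U_0)$ over $i$ gives
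$$
H(S_e^n|U_0)-H(Y^n|U_0)=n\big[H(S_{e,Q}|U)-H(Y_Q|U)\big].
$$
The first divergence in (12) is at least $\ln 2\,[nH(S_{e,Q})-H(S_e^n|U_0)]$. Also $H(Y^n)\le nH(Y_Q)$. Therefore
$$
I(U;Y_Q)-I(U;S_{e,Q})\ge\tfrac1nI(U_0;Y^n)-o(1)\ge R-o(1).
$$
By (12), convexity of divergence and Pinsker's inequality, the law of $(U,A_Q,Y_Q)$ is within $o(1)$ of $P_{S_e}\tilde{\mathbb P}_{UX_Q|S_{e,Q}}W$. The conditional entropy of a variable on a fixed alphabet is uniformly continuous in the joint law, whatever the size of the conditioning alphabet. The latter law thus has a design $\tau_n'$ with $C(\tau_n')\ge R-o(1)$. Since the law of $A_Q$ tends to $\tau$, so does $\tau_n'$. Hence $\tau\in\mathcal T_R$.

*The reconstruction.* Suppose $b=1$. The definition of $\mathcal E_n$ gives $\tilde{\mathbb P}_{\hat S^n}\le e^{o(n)}\psi^n$, so
$$
\mathrm{KL}(\tilde{\mathbb P}_{\hat S^n}\|\psi^n)=o(n). \tag{14}
$$
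Thus the law of $\hat S_Q$ tends to $\psi$, and $P_{\hat S}=\psi$.

*Codes without feedback.* Suppose again that $b=1$. Without feedback, the chain rule also gives $\mathrm{KL}(\tilde{\mathbb P}_{Y^nZ^n|U_0X^nS_e^n}\|W^n)=o(n)$. We apply Marton's inequality three times, each time with fresh randomness.

1. From $S_e^n$ generate $\bar S_e^n\sim P_{S_e}^n$.
2. Conditionally on $(U_0,X^n,S_e^n)$, couple $(Y^n,Z^n)$ with an output of $W^n(\cdot\mid X^n,S_e^n)$. Wherever $\bar S_{e,i}\ne S_{e,i}$, redraw that output from $W(\cdot\mid X_i,\bar S_{e,i})$. The result $(\bar Y^n,\bar Z^n)$ has law $W^n(\cdot\mid X^n,\bar S_e^n)$ given $(U_0,X^n,\bar S_e^n)$.
3. Using (14), generate $\tilde S^n\sim\psi^n$ from $\hat S^n$.

Each step changes $o(n)$ coordinates on average. Put $\bar A=(X,\bar S_e,\bar Z)$. The conditional law of $(U_0,X^n)$ given $\bar S_e^n$, and that of $\tilde S^n$ given $(U_0,\bar A^n)$, define an admissible law of length $n$. It reproduces the joint laws of $(U_0,\bar A^n,\bar Y^n)$ and of $(U_0,\bar A^n,\tilde S^n)$. Its design tends to $\tau$, and its distortion tends to $\mathbb E_Pc$.

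By Fano's inequality, the three steps change the mutual informations in (5) by $o(n)$. Now (13) and the bound $I(U_0;\hat S^n)-I(U_0;Y^n)\le H(U_0|Y^n)$ give (5) with $\gamma=o(1)$. ∎

### B. Distortion and total variation

By the conditional independence noted after (10), $\mathbb E_h\,d(S^n,\hat S^n)=\mathbb E_h[\mathbb E_{P_n}c]+o(1)$, uniformly in $|h|\le\ln n$. Hence
$$
D\ge\int\mathbb E_Pc\;d\mu_\sigma. \tag{15}
$$

Let $K$ be a bounded symmetric convex set, and put
$$
\xi(s^n)=J_S^{-1}n^{-1/2}\sum_i\nabla\ln\psi(s_i).
$$
For fixed $h$, the law of $\xi-h$ under $\psi_\theta^n$ tends to $\mathcal N(0,J_S^{-1})$. Apply the total variation constraint to the set $\{s^n\in\mathcal E_n:\xi(s^n)-h\in K\}$, use (11), and average over $h$. This gives
$$
\Delta\ge G_{J_S}(K)-\mathbb P\{B_n=1,\ h\in\xi(\hat S^n)+K\}-o(1). \tag{16}
$$

Extend $J(\cdot)$ linearly to all types, and put
$$
g_n=n^{-1/2}\sum_i\nabla\ln V(A_i),\qquad \Sigma_n=J(\tau_n)+\sigma^{-2}\mathrm{Id}.
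$$
By (10) and Taylor's theorem, the posterior density of $h$ given $(\Gamma,A^n,\hat S^n)$ is proportional, on $|h|\le\ln n$, to
$$
\exp\Big(h^Tg_n-\tfrac12h^T\Sigma_nh+O\big((\ln n)^3/\sqrt n\big)\Big).
$$

The vectors $g_n$ are tight under $\mathbb P$. Indeed, by (10), $\sum_i\nabla\ln V_\theta(A_i)$ is the score of the whole experiment. Under $\mathbb P_h$ it has mean zero and covariance $-\mathbb E_h\sum_i\nabla^2\ln V_\theta(A_i)=O(n)$. After division by $\sqrt n$, it differs from $g_n$ by $O(|h|)$.

By Lemma 2, $\Sigma_n\succeq\frac12\sigma^{-2}\mathrm{Id}$ with probability tending to one. It follows that $\mathcal N(\Sigma_n^{-1}g_n,\Sigma_n^{-1})$ gives mass $1-o_P(1)$ to the ball $|h|\le\ln n$. The posterior is therefore within $o_P(1)$ of this Gaussian law in total variation.

Both $B_n$ and $\xi(\hat S^n)$ are functions of the conditioning variables. By Anderson's inequality, the posterior probability of $\xi(\hat S^n)+K$ is at most $G_{\Sigma_n}(K)+o_P(1)$. Thus (16) yields
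$$
\Delta\ge G_{J_S}(K)-\int b\,G_{J(\tau)+\sigma^{-2}\mathrm{Id}}(K)\,d\mu_\sigma. \tag{17}
$$

Let $\sigma\to\infty$ along a sequence on which $\mu_\sigma$ converges weakly to some $\mu$. The conclusions of Lemma 2 describe closed sets, so they pass to $\mu$, as does (15). This proves (3) in both theorems.

For bounded $K$, the map $J\mapsto G_J(K)$ is uniformly continuous on bounded sets of positive semidefinite matrices. With $f=\int b\,\varphi_{J(\tau)}\,d\mu$, inequality (17) therefore becomes
$$
\Delta\ge\int_K(\varphi_{J_S}-f)\,dx .
$$
Finally,
$$
\frac{f(x)}{\varphi_{J_S}(x)}=\int b\,\sqrt{\frac{\det J(\tau)}{\det J_S}}\;\exp\Big(\tfrac12x^T\big(J_S-J(\tau)\big)x\Big)\,d\mu
$$
is an even convex function, by (2). The set $\{f<\varphi_{J_S}\}$ is therefore symmetric and convex. Taking for $K$ its intersections with growing balls proves (4). ∎

## APPENDIX C: PROOF OF THEOREM 3

Put $\delta(J)=\int(\varphi_{J_S}-\varphi_J)^+$. This continuous function attains its minimum on the compact convex set $\mathcal J=\{J(\tau):\tau\in\mathcal T_R\}$, say at $J^*$. Theorem 2 shows that $\delta(J^*)$ is achievable for every $R_c$.

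For the converse we bound (4) from below. The cases $\delta(J^*)=0$ and $\delta(J^*)=1$ are immediate, since in the latter every $J\in\mathcal J$ is singular. Otherwise $J^*\succ0$, and $E=J_S-J^*$ is positive semidefinite and nonzero. Put $\beta=\ln(\det J_S/\det J^*)$ and
$$
K^*=\{\varphi_{J_S}>\varphi_{J^*}\}=\{x:x^TEx<\beta\}.
$$

We claim that $J\mapsto G_J(K^*)$ is log-concave on positive definite matrices. The matrices $J^{-1/2}EJ^{-1/2}$ and $E^{1/2}J^{-1}E^{1/2}$ have the same eigenvalues. So, for a standard normal vector $\zeta$,
$$
G_J(K^*)=\Pr\big\{(E^{1/2}\zeta)^TJ^{-1}(E^{1/2}\zeta)<\beta\big\}.
$$
The function $v^TJ^{-1}v=\sup_u(2u^Tv-u^TJu)$ is jointly convex in $(v,J)$. The indicator of the event, multiplied by the density of $\zeta$, is therefore log-concave in $(\zeta,J)$. Marginals of log-concave functions are log-concave [18], which proves the claim.

Take $J\in\mathcal J$, and put $J_t=(1-t)J^*+tJ$ and $g(t)=G_{J_t}(K^*)$. The set $\{\varphi_{J_S}=\varphi_{J^*}\}$ is Lebesgue null. By dominated convergence, the right derivative of $\delta(J_t)$ at $0$ is $-g'(0)$. Minimality of $J^*$ gives $g'(0)\le0$, and log-concavity then gives $g(t)\le g(0)$ for $t<1$. Fatou's lemma extends this to $t=1$.

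Thus $G_J(K^*)\le G_{J^*}(K^*)$ throughout $\mathcal J$. For any law of $(B,\tau)$, the right side of (4) is at least
$$
G_{J_S}(K^*)-\mathbb E\big[B\,G_{J(\tau)}(K^*)\big]\ge G_{J_S}(K^*)-G_{J^*}(K^*)=\delta(J^*).
$$
The criterion for $\Delta^*(R)=0$ follows from (2). For the family of all positive distributions, distinct states have distinct scores. ∎

## APPENDIX D: PROOF OF THEOREM 4

Statement 1 implies statement 2 by the converse for feedback codes and the continuity of $D(\cdot)$ and $\Delta(\cdot)$.

Assume statement 2, and fix a small $\epsilon'>0$, with $\epsilon'<R$ if $R>0$. By Theorem 1 and compactness, finitely many open balls $\Theta_1,\dots,\Theta_m$ cover $\Theta_0$ with the following property. Each ball has codes that satisfy (1) on it, with targets $D(\theta),\Delta(\theta)$ and slack $\epsilon'$. Choose $r>0$ so that every ball of radius $r$ centered in $\Theta_0$ lies in some $\Theta_j$.

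The sender begins with $n_0$ pilot symbols that cycle through $\mathcal X$. The map $\theta\mapsto V_\theta$ has a uniformly continuous inverse on the image of $\Theta_0$. For a large constant $n_0$, a minimum-distance estimate $\theta'\in\Theta_0$ from the pilots is thus within $r$ of $\theta$ with probability at least $1-\epsilon'$, uniformly on $\Theta_0$. The sender picks $j$ such that $\Theta_j$ contains the ball of radius $r$ around $\theta'$. It uses code $j$ on the remaining positions.

If $R=0$, nothing needs to be decoded. Otherwise, take independent uniform tags $\Lambda_1,\dots,\Lambda_m$ of $\lambda$ bits each from the CR, and send $(M,\Lambda_j)$ as the message of code $j$. Any unused message bits are filled at random. The receiver runs all $m$ decoders and accepts an output that carries the tag belonging to its decoder. Given $j$, every other tag is independent of all decoder outputs. A false match therefore has probability at most $m2^{-\lambda}$.

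Given the pilot data, the remaining states are still i.i.d. with law $\psi_\theta$. Error probability and distortion average over the choice of $j$, and total variation is convex. The pilot positions are reconstructed by the padding rule of Appendix A. Taking $\epsilon'$ small and $\lambda$ large proves statement 1. ∎

## APPENDIX E: PROOF OF THEOREM 5

*Achievability.* By continuity, it suffices to treat finitely many branches $(b_j,P_j)\in\mathcal B_R$. Use the scheme of Appendix A with $\ell=1$, a variable $U$ attaining $C(\tau_j)$, the estimation kernel of $P_j$, and $O=(Y,\tilde S)$. Lemma 1 applies because
$$
I(U;Y,\tilde S)-I(U;Y)\le\log|\mathcal S|\le R_c .
$$
The bounds on the rate, distortion and total variation follow as before.

For a given $g_E$, the best henchman attains $\mathbb E\min_{m}d(\hat S^n,g_E(m,Y^n))$. Condition on branch $j$. By Lemma 1 and (8), this value changes by $o(1)$, uniformly in $g_E$, if $(\hat S^n,Y^n)$ is replaced by i.i.d. pairs $(\tilde S_i,Y_i)$ from $P_j^\theta$. The converse of the conditional rate-distortion theorem bounds the result below by $D(R_E,P_j^\theta)$, which tends to $D(R_E,P_j)$. Averaging over $j$ gives the bound on $D_E$.

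*Converse.* We use the conditional type covering lemma [19, Lemma 4]. For $R',\gamma>0$ and large $n$, it provides, for each $y^n$ and each joint type $P_{\hat SY}$, a list of at most $2^{nR'}$ sequences. Every $\hat s^n$ having that joint type with $y^n$ is within distortion $D(R',P_{\hat SY})+\gamma$ of the list.

Take $0<R'<R_E$. The henchman sends the joint type, using $O(\log n)$ bits, followed by an index in the list. In the notation of Appendix B, this gives
$$
D_E\le\int D(R',P)\,d\mu_\sigma+\gamma .
$$
Let $\sigma\to\infty$, and then let $\gamma\to0$ and $R'\to R_E$. The limit law $\mu$ is supported on $\mathcal B_R$, satisfies (4) and (15), and has $D_E\le\int D(R_E,P)\,d\mu$. ∎
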